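# What the Information Bottleneck Cannot Forget

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimal sufficient statistic can be computed from every sufficient statistic. We ask what can be computed, exactly, from every *approximately* sufficient one. We consider $n$ observations from a parametric model on a finite alphabet and an information loss of $n^{-s}$, which corresponds to the information bottleneck at $\beta=n^s$. For models with algebraic coefficients and any number of parameters, we show that the answer for additive statistics is a canonical finite chain of linear functions of the counts, entering at rational values of $s$. Past its threshold, such a function is recoverable from every representation of the given accuracy. Before it, the probability of recovering it from a bottleneck solution tends to zero. We also determine the leading terms of the information curve and of the entropy left in each additive statistic, and we compute the chain for a hidden variable model. Finally, we show that an arithmetic hypothesis on the model cannot be avoided.

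## 1 Introduction

There are two ways to say that a sufficient statistic contains nothing superfluous. It may carry the least possible information about the sample, or it may be a function of every other sufficient statistic (Lehmann and Scheffé, 1950). A statistic with the second property is called *necessary* (Dynkin, 1951), since no lossless summary can do without it.

The information bottleneck (IB) of (Tishby, Pereira and Bialek, 1999) relaxes the first description. It trades the information $I(X;T)$ that a representation $T$ keeps about the sample $X$ against the information $I(Y;T)$ that it keeps about the parameter $Y$, at an exchange rate $\beta$. Shamir, Sabato and Tishby (2010) prove that the two descriptions agree when no loss is allowed. They propose to view the solutions at finite $\beta$ as a continuous hierarchy of approximate minimal sufficient statistics. This raises the question of what becomes of necessity along the hierarchy.

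An example from text analysis shows what is at stake. Suppose that $n$ word pairs are collected in an $a\times b$ table, and that the two words are independent given a hidden topic with $h$ values, where $2\le h<\min(a,b)$. The minimal sufficient statistic is the whole table. One might expect the bottleneck to sharpen all of its entries gradually as $\beta$ grows. We will see that the row and column totals become exactly recoverable at $\beta=n^{1+o(1)}$, while no single entry can be recovered until $\beta=n^{s_2+o(1)}$, where

$$s_2=1+\frac{(a-h)(b-h)}{(a-1)(b-1)}.$$

At that point all the entries become recoverable together.

Earlier work on approximate sufficiency concerns the construction and size of summaries. An estimator together with several derivatives of the log-likelihood is sufficient up to a polynomially small error (Michel, 1978; Suzuki, 1978, 1980). Hayashi and Tan (2018) show that a model with $d$ parameters needs $\frac d2\log n$ nats, to first order, when the error is constant or tends to zero at an unspecified rate. Bansal, Sharma Poudel and Scott (2026) find the same leading term for the information rate at a fixed loss. These results leave three questions open for discrete data: (i) How does the information curve pass from $\frac d2\log n$ to the entropy of the minimal sufficient statistic? (ii) Which statistics must be kept exactly along the way? (iii) In what order do they appear?

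We answer these questions for models on a finite alphabet with algebraic coefficients. Derivatives of the log-likelihood enter, but their number does not decide the answer. The counts are integers, so a few real linear combinations of them, known accurately, can determine many of them. The proofs therefore combine posterior estimates with Diophantine approximation.

Sec. 2 sets up the problem and Sec. 3 states the main theorems. Sec. 4 describes the resulting hierarchy in concrete cases, and Sec. 5 examines the arithmetic hypothesis. The proofs are collected in Sec. 6, and Sec. 7 discusses what remains open.

## 2 The Bottleneck for a Discrete Model

Let $\mathcal A$ be an alphabet of $K+1$ letters. The parameter $Y$ lies in a compact box $\mathcal Y\subset\mathbb R^d$, with a prior density that is bounded and bounded away from zero. Given $Y=y$, the sample $X=(X_1,\dots,X_n)$ is i.i.d. from $p(\cdot|y)$. Its histogram is $N\in\mathbb Z^{\mathcal A}$. Logarithms are natural, and $|\cdot|$ is the Euclidean norm. Unless stated otherwise, we assume the following.

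**(A1)** Each $p(x|\cdot)$ is positive and real-analytic near $\mathcal Y$, and $|p(\cdot|y)-p(\cdot|y')|\ge c|y-y'|$ on $\mathcal Y$ for some $c>0$.

**(A2)** The first partial derivatives of each $\log\big(p(x|y)/p(x'|y)\big)$ are rational functions of $y$ with real algebraic coefficients.

Condition (A2) holds whenever the probabilities are rational functions with rational coefficients. Our results thus apply to finite mixtures and to Bayesian networks with hidden nodes, on a box of identifiable parameters. They also apply to log-linear models with integer statistics, written in multiplicative parameters.

A representation $T$ is a random mapping of $X$, so that $T-X-Y$ is a Markov chain. Its loss is $I(X;Y|T)=I(X;Y)-I(Y;T)$. At $\beta=n^s$, the IB objective $I(X;T)-\beta I(Y;T)$ differs by a constant from

$$J(T)=I(X;T)+n^sI(X;Y|T).\tag{1}$$

We consider sequences of representations, one for each $n$, and suppress the index. An *IB solution at level $s$* is a sequence that comes within $o(\log n)$ of the infimum of Eq. (1).

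**Definition 1 (Approximate Sufficiency).** *For $s>0$, $T$ is $s$-sufficient if $I(X;Y|T)\le n^{-s+o(1)}$.*

**Definition 2 (Approximate Necessity).** *A statistic $S$ is $s$-necessary if for every $s$-sufficient $T$ there are functions $\psi_n$ with $\Pr(\psi_n(T)=S)\to1$.*

We study the *additive* statistics $S_t=\sum_i t(X_i)$, where $t$ is any real or vector valued function on $\mathcal A$. Differences of histograms lie in the lattice $\Lambda=V\cap\mathbb Z^{\mathcal A}$, where

$$V=\Big\{q\in\mathbb R^{\mathcal A}:\sum_xq_x=0\Big\}.$$

A subspace of $V$ is *rational* if it is spanned by vectors of $\Lambda$. We write $t\perp U$ if $\sum_xq_xt(x)=0$ for all $q\in U$, and let $W_t$ be the largest rational subspace with $t\perp W_t$. Knowing $S_t$ is the same as knowing $N$ modulo $W_t$.

## 3 Large Sample Analysis

Two histograms that differ by $q$ have log-likelihoods that differ by

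$$F_q(y)=\sum_xq_x\log p(x|y).$$

For a subspace $U\subset V$, let $r_j(U)$ be the maximum over $y\in\mathcal Y$ of the rank of the map

$$U\ni q\mapsto\big(\partial^\alpha F_q(y)\big)_{1\le|\alpha|\le j},$$

where $|\alpha|$ is the order of the derivative. Set $r_0(U)=0$, and define

$$\sigma_s(U)=\sum_{j\ge1}\big(r_j(U)-r_{j-1}(U)\big)(s+1-j)_+=\int_0^sr_{\lceil u\rceil}(U)\,du.\tag{2}$$

For a rational subspace $W$, define

$$D_s(W)=\max_{U\subset W,\ U\text{ rational}}\big(\dim U-\sigma_s(U)\big).\tag{3}$$

The first theorem gives the information curve, together with the uncertainty that remains in every additive statistic.

**Theorem 1.** *Let $s>0$. Every $s$-sufficient $T$ satisfies*

$$I(X;T)\ge\tfrac12\big(d+K-D_s(V)\big)\log n-o(\log n),\tag{4}$$

*and, for every $t$,*

$$H(S_t|T)\le\tfrac12\big(D_s(V)-D_s(W_t)\big)\log n+o(\log n).\tag{5}$$

*Every IB solution at level $s$ is $s$-sufficient and attains equality in both bounds.*

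Each $U$ in Eq. (3) describes an encoder. In units of $\frac12\log n$, the encoder spends $d$ on a rough estimate of $Y$ and $K-\dim U$ on the exact value of $N$ modulo $U$. It then spends $\sigma_s(U)$ on rounded derivatives of the log-likelihood. The choice $U=V$ is a quantized form of the classical construction by derivatives, and $U=0$ stores the histogram. The theorem says that no encoder improves on the best of these mixed strategies.

The second theorem says that the part stored exactly by the best mixed strategy is forced on every encoder, however large its rate.

**Theorem 2.** *There are rational numbers $1\le s_1<\dots<s_m\le K$ and rational subspaces*

$$V=U_0\supsetneq U_1\supsetneq\dots\supsetneq U_m$$

*with the following properties, where $s_0=0$ and $s_{m+1}=\infty$. If $s_i<s<s_{i+1}$, then $U_i$ is the unique maximizer in $D_s(V)$, and for every $t$:*

*(a) If $t\perp U_i$, then $S_t$ is $s$-necessary.*

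*(b) Otherwise, $\Pr(\psi_n(T)=S_t)\to0$ for every IB solution $T$ at level $s$ and all functions $\psi_n$.*

*The last statistic in the chain, $N$ modulo $U_m$, is the minimal sufficient statistic.*

We call $s_1,\dots,s_m$ the *thresholds* of the model. Neither they nor the subspaces depend on the prior.

## 4 The Hierarchy of Necessary Statistics

### 4.1 The First Level

The earliest possible threshold is $s=1$. The statistics that enter there have a classical description.

**Theorem 3.** *Let $t:\mathcal A\to\mathbb Z$. Then $S_t$ is $s$-necessary for all $s>1$ if and only if, at every $y$, the function $t$ lies in the span of the constants and the scores $\partial_i\log p(\cdot|y)$. Moreover, $s_m=1$ if and only if the model is contained in a $d$-dimensional exponential family with integer-valued natural statistics.*

The first condition says that $S_t$ attains the Cramér–Rao bound as an estimator of its own mean. The second statement singles out exponential families with integer statistics as the models whose minimal sufficient statistic is reached earliest.

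### 4.2 One-Parameter and Hidden Variable Models

The positive $a\times b$ probability matrices of rank $h$ form a manifold of dimension $d=h(a+b-h)-1$. Where the leading $h\times h$ minor is nonzero, the first $h$ rows and columns determine the matrix rationally. This gives local coordinates satisfying (A1) and (A2). By the *rank-$h$ model* we mean a small box in such coordinates. It describes the topic model of Sec. 1 near a generic point.

**Theorem 4.** *(a) Suppose that $d=1$ and that $F_q$ is nonconstant for every nonzero $q\in V$. Then $m=1$, $U_1=0$, and*

$$s_1=\frac Kl+\frac{l-1}2,$$

*where $l$ is the least positive integer with $l(l+1)/2\ge K$.*

*(b) In the rank-$h$ model with $2\le h<\min(a,b)$, we have $m=2$. The subspace $U_1$ consists of the tables with zero margins, $U_2=0$, and*

$$s_1=1,\qquad s_2=1+\frac{(a-h)(b-h)}{(a-1)(b-1)}.$$

In part (a) the threshold is about $\sqrt{2K}$. Only about $\sqrt{2K}$ derivatives of the log-likelihood matter at this accuracy, yet they determine all $K$ free counts.

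In part (b), Thm. 1 gives for IB solutions

$$\frac{2I(X;T)}{\log n}\to\begin{cases}d(1+s)&s\le1,\\ 2d+(s-1)(a-1)(b-1)&1\le s\le s_2,\\ d+ab-1&s\ge s_2.\end{cases}$$

For $1<s<s_2$, this is strictly below the values given by $U=V$ and by $U=0$.

## 5 Relationship with Diophantine Approximation

A hypothesis such as (A2) may look out of place in a statistical theorem. The following example, which satisfies (A1), shows that it cannot simply be dropped. Recall that an irrational $\lambda$ is a Liouville number if, for every $j$, there are infinitely many fractions with $|\lambda-a/b|\le b^{-j}$.

**Theorem 5.** *Let $\mathcal A=\{0,1,2\}$, $\mathcal Y=[1,2]$ and $p(\cdot|y)\propto(1,y,y^\lambda)$ with $\lambda$ irrational, so that $N$ is minimal sufficient. If $\lambda$ is algebraic, the only threshold is $s_1=2$. If $\lambda$ is a Liouville number, no nonconstant additive statistic is $s$-necessary for any $s$.*

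Our proofs rely on two results of Diophantine approximation. The first is the subspace theorem.

**Fact 1** (Schmidt, 1972). *Let $\varphi_1,\dots,\varphi_e$, $e\ge2$, be linearly independent linear forms on $\mathbb R^e$ with algebraic coefficients, and let $\varepsilon>0$. The nonzero $g\in\mathbb Z^e$ with $\prod_i|\varphi_i(g)|\le|g|^{-\varepsilon}$ lie in finitely many proper rational subspaces.*

The second is quantitative nondivergence. We state the form obtained from Thm. 5.2, Prop. 3.4 and Lemma 3.1 of (Kleinbock and Margulis, 1998). We use the fact, immediate from their definition, that a function within a bounded factor of a "good" function is again good.

**Fact 2.** *Let $\mathcal G$ be a finite-dimensional space of real-analytic functions on a neighborhood $O$ of $y_1\in\mathbb R^d$, and let $\Gamma$ be a lattice in a finite-dimensional real space. There are an open ball $B\subset O$ centered at $y_1$ and $\theta>0$ such that, for each $\kappa\ge1$, the following holds with some constant $C$. Let $\|\cdot\|_y$, $y\in O$, be any continuous family of Euclidean norms for which the covolume of each nonzero sublattice of $\Gamma$, as a function of $y$,*

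*(i) is within a factor $\kappa$ on $O$ of a maximum of finitely many functions $|f|$ with $f\in\mathcal G$, and*

*(ii) is at least $1/\kappa$ at some point of $B$.*

*Then for all $\varepsilon>0$, the set of $y\in B$ with $\min_{0\ne g\in\Gamma}\|g\|_y<\varepsilon$ has measure at most $C\varepsilon^\theta$.*

The idea of combining these two results along a filtration by slopes is due to Breuillard and de Saxcé (2024), building on (Faltings and Wüstholz, 1994). Lemma 4 below adapts their argument to our setting.

## 6 Proofs

Constants $c,C>0$ do not depend on $n$, and a quantity is *negligible* if it is $O(n^{-A})$ for every $A$. A point $y$ is *generic* if it attains the rank $r_j(U)$ for all $j$ and all rational $U$. This excludes the zeros of countably many nonzero analytic functions, so almost every point is generic.

### 6.1 Proof of Thm. 1

We introduce a norm on differences of histograms that measures their effect on the posterior. We show that an $s$-sufficient representation can confuse histograms up to a distance of about $\sqrt n$ in this norm, and no further. We then count the lattice points within that distance.

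**The norm.** Fix $s$, put $k=\lceil s\rceil$, and abbreviate $\sigma=\sigma_s$ and $D=D_s$. Define

$$\|q\|_y^2=|q|^2+\sum_{1\le|\alpha|\le k}n^{s+1-|\alpha|}\big(\partial^\alpha F_q(y)\big)^2.$$

Write this as $\sum_in^{w_i}\ell_i(y;q)^2$, where each $\ell_i$ is either a coordinate of $q$, of weight $0$, or a derivative, of positive weight. By the Cauchy–Binet formula, the volume spanned by $q_1,\dots,q_e$ in this norm satisfies

$$\operatorname{vol}_y(q_1,\dots,q_e)^2=\sum_{|I|=e}n^{\sum_{i\in I}w_i}\Big(\det\big(\ell_i(y;q_l)\big)_{i\in I,\,l\le e}\Big)^2.\tag{6}$$

Let the $q_l$ be a fixed basis of a rational subspace $U$. A heaviest set $I$ with nonzero determinant is found greedily, by taking derivatives in increasing order and then coordinates. Its weight is given by Eq. (2), computed with the ranks at $y$. Hence

$$\begin{aligned}\operatorname{vol}_y&\le Cn^{\sigma(U)/2}&&\text{on }\mathcal Y,\\ \operatorname{vol}_y&\ge cn^{\sigma(U)/2}&&\text{near any point attaining }r_1(U),\dots,r_k(U).\end{aligned}\tag{7}$$

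**Lemma 1.** *Fix a rational $U$. For all $y\in\mathcal Y$ and $\rho\ge\rho'>0$, a Euclidean ball of radius $\rho$ in $U$ can be split into at most $C(\rho/\rho')^Kn^{\sigma(U)/2}$ sets of $\|\cdot\|_y$-diameter at most $\rho'$. Consequently, for each rational $W$,*

$$\#\{q\in\Lambda\cap W:\|q\|_y\le\sqrt n\}\ge cn^{D(W)/2}.\tag{8}$$

*Proof.* Choose an orthonormal basis of $U$ that is also orthogonal for $\|\cdot\|_y$. Its lengths $\lambda_i$ in that norm are at least 1, and $\prod_i\lambda_i\le Cn^{\sigma(U)/2}$ by Eq. (7). Cutting the $i$-th coordinate into intervals of length $\rho'/(K\lambda_i)$ proves the first claim.

For the second, let $U$ attain $D(W)$ and take $\rho=\rho'=\sqrt n$. The ball holds at least $cn^{\dim U/2}$ lattice points, so some piece holds at least $cn^{D(W)/2}$ of them. Subtract one of these points from all of them. □

**Posterior estimates.** Fix a small $\eta>0$, and call $N$ *typical for $y$* if $|N-np(\cdot|y)|\le n^{1/2+\eta}$. By Hoeffding's inequality, except with negligible probability, $N$ is typical for every $y$ within $n^{-1/2}$ of $Y$.

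Let $L_N(u)=\sum_xN_x\log p(x|u)$, and let $\pi_N$ and $\pi_T$ be the posterior densities given $N$ and given $T$. If $N$ is typical for $y$, then

$$L_N(u)-L_N(y)=-n\,\mathrm{D_{KL}}[p(\cdot|y)\|p(\cdot|u)]+O(n^{1/2+\eta}|u-y|).$$

By (A1), the divergence is within constant factors of $|u-y|^2$. This has two consequences:

**(P1)** $|L_N(u)-L_N(y)|\le C$ whenever $|u-y|\le\sqrt d\,n^{-1/2-\eta}$.

**(P2)** $\pi_N$ gives negligible mass to $\{u:|u-y|>n^{-1/2+2\eta}\}$.

For (P2), note that $L_N(u)-L_N(y)\le-cn^{4\eta}$ on that set, while (P1) bounds the normalizing integral below by a power of $n$.

Each histogram has probability at most $Cn^{-K/2}$ under each $y$, and the set of $y$ for which it is typical has diameter $O(n^{-1/2+\eta})$. Its unconditional probability is therefore at most $Cn^{-(K+d)/2+d\eta}$. As $\eta$ is arbitrary, (A1) alone gives

$$H(N)\ge\tfrac12(d+K)\log n-o(\log n).\tag{9}$$

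**Lemma 2.** $\inf_TJ(T)\le\frac12\big(d+K-D(V)\big)\log n+o(\log n)$.

*Proof.* Let $U$ attain $D(V)$, and take an $n^{-1/2}$-net of $\mathcal Y$ with $O(n^{d/2})$ points. If $N$ is typical for no net point, let $T$ be an error symbol. Otherwise, $T$ records the first such net point $y$ and the class of $N$ modulo $U$. The image of $\Lambda$ in $V/U$ is a lattice, so at most $Cn^{(1/2+\eta)(K-\dim U)}$ classes occur for each $y$.

The typical histograms in one class lie in a translate of a ball of radius $2n^{1/2+\eta}$ in $U$. Split this ball by Lemma 1 with $\rho'=n^{1/2-(2k+3)\eta}$, and let $T$ record the piece as well. Counting the values of $T$ gives

$$I(X;T)\le\tfrac12\big(d+K-\dim U+\sigma(U)\big)\log n+(2k+5)K\eta\log n+O(1).$$

To bound the loss, let $N$ and $N'$ give the same non-error value, and put $q=N-N'$. Since $\|q\|_y\le\rho'$ and $k\ge s$, Taylor's formula shows that for $|u-y|\le n^{-1/2+2\eta}$,

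$$|F_q(u)-F_q(y)|\le C\rho'\Big(\sum_{j=1}^kn^{-(s+1-j)/2}|u-y|^j+|u-y|^{k+1}\Big)\le Cn^{-s/2-\eta}.$$

The ratio $\pi_N/\pi_{N'}$ is proportional to $e^{F_q}$, so (P2) gives $\int|\pi_N-\pi_{N'}|\le Cn^{-s/2-\eta}$. Using (P2) again, together with $|F_q|\le Cn$, we get

$$\mathrm{D_{KL}}[\pi_N\|\pi_{N'}]+\mathrm{D_{KL}}[\pi_{N'}\|\pi_N]=\int(\pi_N-\pi_{N'})\big(F_q-F_q(y)\big)\le Cn^{-s-2\eta}.$$

The loss equals $\mathbb E\,\mathrm{D_{KL}}[\pi_N\|\pi_T]$, and this can only grow if $\pi_T$ is replaced by another density depending on $T$. Use the posterior of a fixed histogram with that value of $T$, and use the prior for the error symbol. The error symbol has negligible probability and a divergence of $O(n)$. Thus $n^sI(X;Y|T)\to0$. Since $\eta$ is arbitrary, the lemma follows. □

**Lemma 3.** *Let $T$ be $s$-sufficient. Draw $N'$ from the law of $N$ given $T$, independently of $(X,Y)$ given $T$. Then for every $\gamma>0$,*

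$$\Pr\big(\|N-N'\|_Y\le n^{1/2+\gamma}\big)\to1.$$

*Proof.* The divergence between the laws of $(Y,N,T)$ and $(Y,N',T)$ is $I(N;Y|T)$, which tends to zero. So any property that holds for $(Y,N)$ with probability tending to one also does so for $(Y,N')$.

Put $\tau=n^{d/2-(2d+1)\eta}$. If $N$ is typical for some point, then by (P2) the set $\{u:\pi_N(u)<\tau\}$ has posterior mass $O(n^{-\eta})$. Hence $\Pr(\pi_N(Y)<\tau)\to0$. The squared Hellinger distance is at most the divergence, so the triangle inequality through $\pi_T$ gives

$$\mathbb E\int\big(\sqrt{\pi_N}-\sqrt{\pi_{N'}}\big)^2\le4I(X;Y|T).$$

Let $\rho=n^{-1/2-\eta}$. With probability tending to one, all of the following hold:

- both histograms are typical for $Y$;
- both posterior densities are at least $\tau$ at $Y$;
- the cube $Q=Y+[-\rho,\rho]^d$ lies in $\mathcal Y$;
- the Hellinger integral above is at most $n^{-s+\eta}$.

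By (P1) and the bounds on the prior, both densities are then at least $c\tau$ on $Q$. Put $q=N-N'$, so that $\log(\pi_N/\pi_{N'})=F_q-z$ for a constant $z$. The inequality $(\sqrt f-\sqrt g)^2\ge\frac14\min(f,g)\log^2(f/g)$ yields

$$\frac1{|Q|}\int_Q(F_q-z)^2\le\frac{Cn^{-s+\eta}}{\tau\rho^d}=Cn^{-s+(3d+2)\eta}.$$

On $Q$, the Taylor polynomial of degree $k$ at $Y$ approximates $F_q$ within $C|q|\rho^{k+1}\le Cn^{-s/2}$. Rescale $Q$ to $[-1,1]^d$. All norms on polynomials of degree at most $k$ are equivalent, so

$$\rho^{|\alpha|}|\partial^\alpha F_q(Y)|\le Cn^{-s/2+(3d+2)\eta},\qquad1\le|\alpha|\le k.$$

Together with $|q|\le2n^{1/2+\eta}$, this gives $\|q\|_Y\le Cn^{1/2+(k+3d+2)\eta}$. It remains to take $\eta$ small. □

**Counting lattice points.** The next lemma is the only place where (A2) is used.

**Lemma 4.** *For each rational $W$ there are a maximizer $W^*$ in $D(W)$ and $\gamma_0>0$ with the following property. For almost every $y$, every $\gamma\in(0,\gamma_0)$ and all large $n$, the set*

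$$\{q\in\Lambda\cap W:\|q\|_y\le n^{1/2+\gamma}\}$$

*lies in $W^*$ and has at most $n^{D(W)/2+3K\gamma}$ elements.*

*Proof.* Build a chain $0=Z_0\subsetneq Z_1\subsetneq\cdots$ ending at $W$, by choosing $Z_i$ to minimize the slope

$$\mu_i=\frac{\sigma(Z_i)-\sigma(Z_{i-1})}{\dim Z_i-\dim Z_{i-1}}$$

among rational subspaces of $W$ that strictly contain $Z_{i-1}$. Only finitely many slopes are possible, so the minimum exists. We have $\mu_i\le\mu_{i+1}$, since otherwise $Z_{i+1}$ would have been a better choice than $Z_i$. We claim that for almost every $y$, every $\gamma>0$ and all large $n$,

$$\inf_{z\in Z_{i-1}}\|q-z\|_y\ge n^{\mu_i/2-\gamma}\quad\text{for all }q\in(\Lambda\cap Z_i)\setminus Z_{i-1}.\tag{10}$$

Suppose first that the claim holds. Let $W^*$ be the last $Z_i$ with $\mu_i\le1$, or $0$ if there is none. For small $\gamma$, Eq. (10) forces the set in the lemma to lie in $W^*$. Now let $\mu_i\le1$. By Eq. (10) and a volume bound in $Z_i/Z_{i-1}$, the points of the set within one coset of $Z_i$ occupy at most

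$$C\big(n^{(1-\mu_i)/2+2\gamma}\big)^{\dim Z_i-\dim Z_{i-1}}$$

cosets of $Z_{i-1}$. Multiplying over $i$, the set has at most $Cn^{(\dim W^*-\sigma(W^*))/2+2K\gamma}$ elements. This gives the stated bound. Comparing it with Eq. (8) and letting $\gamma\to0$ shows that $W^*$ is a maximizer.

To prove the claim, write $Z=Z_{i-1}$, $\mu=\mu_i$ and $E=Z_i/Z$. Let $\Gamma\subset E$ be the image of $\Lambda\cap Z_i$, and give $E$ the quotient norm of $\|\cdot\|_y$. If $\mathbf z$ is a fixed integer basis of $Z$, the images of $q_1,\dots,q_e$ span the volume

$$\operatorname{vol}_y(\mathbf z,q_1,\dots,q_e)\big/\operatorname{vol}_y(\mathbf z).\tag{11}$$

Take a generic interior point $y_1$. By Eq. (7), the denominator is within constant factors of $n^{\sigma(Z)/2}$ on a neighborhood $O$ of $y_1$. Let $\mathcal G$ be spanned by all minors of the matrix of the forms $\ell_i(y;\cdot)$ in a basis of $V$, and let $B$ be the ball given by Fact 2. We prove the claim first at one algebraic point of $B$, and then almost everywhere in $B$.

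*Step 1: an algebraic point.* By (A2), all minors formed from the $\ell_i$ and vectors of $\Lambda$ are quotients of polynomials of bounded degree over one number field. Choose $y_0\in B$ with algebraic coordinates, each of sufficiently large degree over that field extended by the preceding coordinates. No nonzero polynomial of the bounded degree vanishes at $y_0$. Hence $y_0$ attains $r_1(U),\dots,r_k(U)$ for every rational $U$.

By Eq. (6) and Eq. (11), the squared quotient norm at $y_0$ is within constant factors of a finite sum

$$\sum_ln^{2v_l}\varphi_l(g)^2,$$

where the $v_l$ are real numbers and the $\varphi_l$ are fixed linear forms with algebraic coefficients in a basis of $\Gamma$.

Suppose that for infinitely many $n$ some nonzero $g_n\in\Gamma$ has quotient norm below $n^{\mu/2-\gamma}$ at $y_0$. Let $E'=Z'/Z$ be a rational subspace of least dimension $e$ that contains $g_n$ for infinitely many $n$, and keep only those $n$. By Eq. (7), Eq. (11) and the minimality of $\mu$, a fixed basis of $E'$ spans a volume of at least

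$$cn^{(\sigma(Z')-\sigma(Z))/2}\ge cn^{e\mu/2}.$$

By Cauchy–Binet, there are therefore $e$ forms $\varphi_l$, linearly independent on $E'$, whose exponents $v_l$ sum to at least $e\mu/2$. For these forms,

$$\prod_l|\varphi_l(g_n)|\le Cn^{-e\gamma}.$$

If $e=1$, this is impossible for nonzero lattice vectors. If $e\ge2$, note that $|g_n|\le Cn^{\mu/2}$, because $\|\cdot\|_y$ dominates the Euclidean norm. So the product is eventually at most $|g_n|^{-\varepsilon}$ for some $\varepsilon>0$. By Fact 1, a proper rational subspace of $E'$ contains $g_n$ for infinitely many $n$, contrary to the choice of $E'$. This proves Eq. (10) at $y_0$.

*Step 2: almost every point.* Multiply the quotient norms by $n^{\gamma-\mu/2}$. For large $n$, every nonzero vector of $\Gamma$ now has length at least 1 at $y_0$. Minkowski's theorem then gives condition (ii) of Fact 2. Condition (i) follows from Eq. (6) and Eq. (11), since $\mathcal G$ contains all constant multiples of the determinants involved. In both conditions $\kappa$ is independent of $n$.

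It follows that, outside a subset of $B$ of measure $O(n^{-\theta\gamma})$, Eq. (10) holds with $2\gamma$ in place of $\gamma$. Apply the Borel–Cantelli lemma along $n=2^j$. Since the norms increase with $n$, Eq. (10) holds with $3\gamma$ for all large $n$, almost everywhere in $B$. Countably many such balls cover the generic interior points, and it suffices to consider rational $\gamma$. This proves the claim. □

**Completing the proof.** Let $T$ be $s$-sufficient, and put $W=W_t$ and $\delta=\frac12(D(V)-D(W))$. Consider the classes modulo $W$ that contain a vector of $\Lambda$ with $\|q\|_y\le n^{1/2+\gamma}$. Choose one such vector in each class, and add to it each vector counted in Eq. (8). The sums are distinct and, for large $n$, have norm at most $n^{1/2+2\gamma}$. By Lemma 4 applied to $V$, the number of classes is at most $Cn^{\delta+6K\gamma}$, for small $\gamma$, almost every $y$ and large $n$.

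By Lemma 3, with probability tending to one, $S_t$ thus belongs to a list of at most $Cn^{\delta+6K\gamma}$ values determined by $(Y,N')$. We also have

$$H(S_t|T)\le H(S_t|T,Y,N')+I(X;Y|T).$$

Let $\psi_n$ be any decoder, with success probability $p_n$. Distinguish whether the decoder is correct, is incorrect with $S_t$ in the list, or neither. The last case has probability $o(1)$, and $S_t$ takes at most $(n+1)^K$ values. Since $\gamma$ is arbitrary, we obtain

$$H(S_t|T)\le(1-p_n)\,\delta\log n+o(\log n).\tag{12}$$

This proves Eq. (5). For $S_t=N$, it gives $H(N|T)\le\frac12D(V)\log n+o(\log n)$. Eq. (4) now follows from Eq. (9) and $I(X;T)\ge H(N)-H(N|T)$.

Finally, let $T$ be an IB solution at level $s$. By Lemma 2, its loss is $O(n^{-s}\log n)$ and it attains equality in Eq. (4). Hence

$$H(N|T)\ge H(N)-I(X;T)\ge\tfrac12D(V)\log n-o(\log n).$$

The pair $(T,S_t)$ is also $s$-sufficient, and the copy $N'$ drawn from this pair satisfies $N-N'\in W$. Lemma 3, Lemma 4 applied to $W$, and the same list argument give

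$$H(N|T,S_t)\le\tfrac12D(W)\log n+o(\log n).$$

Since $H(S_t|T)=H(N|T)-H(N|T,S_t)$, equality holds in Eq. (5). □

### 6.2 Proof of Thm. 2

Write $G_s(U)=\dim U-\sigma_s(U)$. We first show that the maximizers are nested, by a monotonicity argument of the kind used in (Topkis, 1978).

**Lemma 5.** *If $s<s'$, every rational maximizer $U'$ of $G_{s'}$ is contained in every rational maximizer $U$ of $G_s$.*

*Proof.* Put $Z=U\cap U'$, and compute all ranks at one generic point. Each $r_j$ is the dimension of the image under a fixed linear map, so

$$r_j(U+U')+r_j(Z)\le r_j(U)+r_j(U').$$

Therefore $G_s(Z)-G_s(U')\ge G_s(U)-G_s(U+U')\ge0$, that is,

$$\sigma_s(U')-\sigma_s(Z)\ge\dim U'-\dim Z.$$

The increment $r_j-r_{j-1}$ of a subspace is the rank of the derivatives of order $j$ on those of its vectors whose derivatives of orders $1,\dots,j-1$ vanish. It is thus monotone under inclusion. Consequently

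$$\sigma_u(U')-\sigma_u(Z)=\sum_je_j(u+1-j)_+\tag{13}$$

with nonnegative integers $e_j$. This function of $u$ is strictly increasing once it is positive. If $Z\ne U'$, it is positive at $u=s$, and so $G_{s'}(Z)>G_{s'}(U')$, a contradiction. □

Call $s$ a threshold if $G_s$ has more than one rational maximizer. By Lemma 5, the dimension of the maximizer drops across each threshold, so there are finitely many. Between consecutive thresholds the maximizers form a finite chain, and by continuity each is the maximizer on a relatively closed set of $s$. Hence the maximizer is constant there. At a threshold the two adjacent maximizers tie, and Eq. (13), which holds for any nested pair, shows that the threshold is rational.

Let $\mathcal N_y=\{q\in V:\nabla F_q(y)=0\}$. For $s\le1$ and generic $y$,

$$G_s(U)=(1-s)\dim U+s\dim(U\cap\mathcal N_y).\tag{14}$$

So $V$ is the unique maximizer for $s<1$. For $s>K$, a subspace containing some $q$ with nonconstant $F_q$ has $G_s\le K-s<0$. The maximizer $U_m$ is then the span of those $q\in\Lambda$ for which $F_q$ is constant. Two samples have proportional likelihoods exactly when their histograms agree modulo $U_m$, which identifies the minimal sufficient statistic.

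Now let $s_i<s<s_{i+1}$. In Lemma 4 with $W=V$, uniqueness gives $W^*=U_i$. By Lemma 3, for any $s$-sufficient $T$ we have $N-N'\in U_i$ with probability tending to one. If $t\perp U_i$, then $N$ and $N'$ give the same value of $S_t$ on this event. Since $N'$ is generated from $T$ alone, the most probable value of $S_t$ given $T$ is correct at least as often. This proves (a).

If $t\not\perp U_i$, then $W_t$ does not contain the unique maximizer, and $\delta>0$. For an IB solution, Thm. 1 gives $H(S_t|T)=(\delta+o(1))\log n$. Eq. (12) then forces $p_n\to0$, which proves (b). □

### 6.3 Proof of Thm. 3

Let $U^+$ be the maximizer for $s$ slightly above 1. An $s$-necessary statistic remains necessary when $s$ increases. By Thm. 2, $S_t$ is therefore $s$-necessary for all $s>1$ exactly when $t\perp U^+$. By continuity and Lemma 5, $U^+$ is the smallest rational maximizer of $G_1$.

By (A1), the $d$ scores are linearly independent modulo constants at every $y$. Thus $\mathcal N_y$ has dimension $K-d$ and varies continuously. Eq. (14) now shows that $U^+$ is the smallest rational subspace containing every $\mathcal N_y$.

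For integer $t$, the subspace of $V$ orthogonal to $t$ is rational. Hence $t\perp U^+$ if and only if $t\perp\mathcal N_y$ for all $y$. The orthogonal complement of $\mathcal N_y$ in $\mathbb R^{\mathcal A}$ is spanned by the constants and the scores, which proves the first statement.

Since $U_m\subset\mathcal N_y\subset U^+$, the description of $U^+$ shows that $U^+=U_m$ if and only if $\dim U_m=K-d$. This holds exactly when the differences $\log p(\cdot|y)-\log p(\cdot|y')$ lie in the span of the constants and $d$ integer-valued functions. As $U^+=U_m$ is equivalent to $s_m=1$, the second statement follows. □

### 6.4 Proof of Thm. 4

(a) Linearly independent analytic functions have a Wronskian that is not identically zero. Applied to the derivatives $F_q'$, this gives $r_j(U)=\min(j,\dim U)$, and so

$$G_s(U)=\sum_{j=1}^{\dim U}\big(1-(s+1-j)_+\big).$$

This is a convex function of $\dim U$, so a unique maximizer must be $0$ or $V$. The only threshold solves $\sum_{j=1}^K(s+1-j)_+=K$. For $s\in[l-1,l]$ the left side is $ls-l(l-1)/2$, which gives the formula.

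(b) Write the probabilities as $p_{ij}\propto\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb R^h$. Then

$$F_q=\sum_{i,j}q_{ij}\log\langle u_i,v_j\rangle.$$

Near a factorization of full rank, this parametrization is a submersion onto the model. The vanishing of all derivatives up to a given order is unaffected by a submersion, so we may compute the ranks in these variables. They are generic ranks of matrices of rational functions, and hence are invariant under permutations of the rows and of the columns. A unique maximizer is therefore invariant under these permutations too.

Let $M$ be the space of tables with zero margins, which has dimension $(a-1)(b-1)$. Differentiating along a rescaling of one $u_i$ or one $v_j$ shows that $\mathcal N_y\subset M$. By Sec. 6.3, the maximizers for $s>1$ lie in $M$. The action of the permutations on $M$ is the outer tensor product of two standard representations, and so is irreducible. A unique maximizer for $s>1$ is thus either $M$ or $0$.

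Since $\dim\mathcal N_y=K-d=(a-h)(b-h)$, we have $r_1(M)=\dim M-(a-h)(b-h)$. The matrix of mixed second derivatives in $u_i$ and $v_j$ is

$$q_{ij}\left(\frac{\mathrm{Id}}{\langle u_i,v_j\rangle}-\frac{v_ju_i^{\top}}{\langle u_i,v_j\rangle^2}\right).$$

For $h\ge2$ this vanishes only if $q_{ij}=0$, so $r_2(M)=\dim M$. It follows that for $s\ge1$,

$$G_s(M)=(a-h)(b-h)-(s-1)(a-1)(b-1).$$

This is positive for $s<s_2$ and negative for $s>s_2$. □

### 6.5 Proof of Thm. 5

Here $F_q(y)=(q_1+\lambda q_2)\log y$, so every nonzero rational $U$ has $G_s(U)=\dim U-s$. For algebraic $\lambda$, (A2) holds, and Thm. 2 gives the single threshold 2.

Let $\lambda$ be a Liouville number. Choose reduced fractions $a_j/b_j$ with increasing denominators $b_j\ge2$ and $|\lambda-a_j/b_j|\le b_j^{-j^2}$. For $n=b_j^j$, let $T=b_jN_1+a_jN_2$. For all other $n$, let $T=N$.

If $n=b_j^j$, two histograms with the same value of $T$ differ by a vector $q$ with

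$$|F_q(y)|=|q_2|\,|\lambda-a_j/b_j|\log y\le n^{1-j}.$$

The logarithm of the ratio of their posteriors is then at most $2n^{1-j}$, and so is the loss. Thus $T$ is $s$-sufficient for every $s$.

Along this subsequence $T$ takes $O(n^{1+1/j})$ values, so Eq. (9) gives $H(N|T)\ge(\frac12-o(1))\log n$. If $t$ is nonconstant, $W_t$ is either $0$ or a fixed line. For large $j$ it meets the line $b_jq_1+a_jq_2=0$ only at the origin, so $(T,S_t)$ determines $N$. Hence $H(S_t|T)\ge(\frac12-o(1))\log n$ along the subsequence. As $S_t$ takes at most $(n+1)^2$ values, Fano's inequality keeps the error probability of every decoder away from zero. □

## 7 Discussion

We have shown that the defining property of a minimal sufficient statistic survives approximation in a definite form. For a discrete model with algebraic coefficients, the continuous hierarchy of bottleneck solutions contains a finite hierarchy of exact statistics. Each must be retained by every representation that is accurate enough, and the bottleneck retains no other additive statistic exactly. A single maximization over rational subspaces determines this hierarchy, the information curve and the remaining entropies.

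Our results concern exponents. They do not describe the probability of recovery at a threshold, and because the subspace theorem is ineffective, the proof gives no explicit sample size. For models with transcendental coefficients, Thm. 5 shows that the answer can depend on how well those coefficients are approximated by rationals. A classification of that case remains open.
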